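# Descent on Differences of High-Order Moreau Envelopes with Bounded Iterates: The Critical Order Is 3/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inexact descent algorithm (IDEA) of Kabgani, Zamani and Ahookhosh minimizes a difference of order-$p$ Moreau envelopes. Its analysis assumes bounded iterates and $p\ge2$. We determine how far the second assumption can be relaxed when the first is kept. Let $1<p\le2$, allow relative gradient errors, and use monotone Armijo backtracking or an explicit step rule. The sum of the first $K$ squared gradient norms is then $O(1)$ for $p>3/2$, $O(\log K)$ for $p=3/2$, and $O(K^{3-2p})$ for $p<3/2$. At $p=3/2$ in fixed dimension $n$, it is $O((\log K)^{(n-1)/(n+1)})$, and the explicit rule attains this bound. No other proximal method can move the threshold. For programs on the unit ball with a 1-Lipschitz concave part, the dimension-free randomized complexity of reaching gradient norm $\varepsilon$ with proximal oracles is $\Theta(\varepsilon^{-2})$ for $3/2<p\le2$, $\Theta(\varepsilon^{-2}\log(1/\varepsilon))$ for $p=3/2$, and $\varepsilon^{-1/(p-1)}$ up to logarithmic factors for $p<3/2$.

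**Keywords** Difference-of-convex optimization · High-order Moreau envelope · Inexact descent · Lower complexity bounds

## 1 Introduction

We consider the difference-of-convex (DC) program
$$\min_{x\in\mathbb R^n}\ \varphi(x):=g(x)-h(x)\tag{1.1}$$
and its smoothing of order $p$, in the following setting.

**Assumption 1 (Basic assumptions).**

**(a)** $g,h:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ are proper, lower semicontinuous (lsc) and convex.

**(b)** $1<p\le2$, and $q:=p/(p-1)$.

Hiriart-Urruty [8] smoothed (1.1) by taking the Moreau envelope of each component, and first-order methods for this smoothing appear in [12, 14]. Kabgani, Zamani and Ahookhosh [9] introduced the difference of high-order Moreau envelopes (HOME-DC),
$$\varphi^p_\gamma:=g^p_\gamma-h^p_\gamma,\qquad \psi^p_\gamma(s):=\min_x\Big\{\psi(x)+\frac1{p\gamma}\|x-s\|^p\Big\},$$
together with the inexact descent algorithm IDEA. For bounded iterates and $p\ge2$, their line-search theorem gives square-summable gradients [9, Section 4.2]. They exclude $p<2$ because the gradient is then only Hölder continuous, although their experiments include $p=3/2$.

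General Hölder theory [4, 16] gives $O(\varepsilon^{-q})$ iterations for reaching gradient norm $\varepsilon$. This is worse than $\varepsilon^{-2}$ for every $p<2$, which suggests that $p=2$ is the boundary. We show that, with bounded iterates, the boundary is $p=3/2$.

The closest lower bounds are the $\Omega(\varepsilon^{-2})$ bound of Carmon, Duchi, Hinder and Sidford [3] for Lipschitz gradients, and the bounds of Woodworth and Srebro [15] for convex sums with proximal oracles. The worst case of the classical DC algorithm is studied in [1, 7]. Kornowski [10] obtains tight bounds for Goldstein stationarity, which involves a different criterion and oracle. The order $\varepsilon^{-2}$ at $p=2$ is thus familiar, as is the exponent $1/(p-1)$ from convex high-order proximal-point methods [11]. These results do not detect a transition at $3/2$.

### 1.1 Contribution

**(i) Rates for IDEA below order two.** For bounded monotone runs with relative gradient errors (Assumption 6), Theorem 8 gives the third column of the table. The reason is that HOME-DC is rough only where a component gradient is small, and it varies little over the set where both are small.

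| Order | Hölder theory | IDEA, bounded iterates | Oracle lower bound |
|---|---|---|---|
| $3/2<p\le2$ | $\varepsilon^{-q}$ | $\varepsilon^{-2}$ | $\varepsilon^{-2}$ |
| $p=3/2$ | $\varepsilon^{-3}$ | $\varepsilon^{-2}\log(1/\varepsilon)$ | $\varepsilon^{-2}\log(1/\varepsilon)$ |
| $1<p<3/2$ | $\varepsilon^{-q}$ | $\varepsilon^{-1/(p-1)}$ | $\varepsilon^{-1/(p-1)}/\mathrm{polylog}(1/\varepsilon)$ |

**(ii) The exact law at $p=3/2$ in each dimension.** For such runs in $\mathbb R^n$, the first $K$ squared gradient norms sum to $O((\log K)^{(n-1)/(n+1)})$. For an explicit step rule, Theorem 11 gives matching examples and one planar instance on which the sum diverges.

**(iii) Lower bounds for all proximal methods.** Theorem 13 gives the last column, in sufficiently high dimension, for randomized algorithms that evaluate proximal maps of any order and parameter. In the hard instances, $g$ is the indicator of a subset of the unit ball and $h$ is 1-Lipschitz.

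### 1.2 Organization

Section 2 fixes notation, and Section 3 proves two estimates for HOME-DC. Section 4 analyzes IDEA. Sections 5 and 6 contain the fixed-dimensional examples and the oracle lower bounds. Section 7 concludes.

## 2 Preliminaries and Notation

Norms are Euclidean, $\mathbf B$ is the closed unit ball, and $\iota_Q$ is the indicator of $Q$. The map $J_p(x):=\|x\|^{p-2}x$ has inverse $J_q$. Replacing $(g,h)$ by $(\gamma g,\gamma h)$ reduces to $\gamma=1$, so we write $\psi^p:=\psi^p_1$ and $F:=g^p-h^p$.

**Fact 2** [9, Remark 3, Fact 7, Theorem 9, Lemma 10]. Let $\psi$ be proper, lsc and convex.

**(a)** The minimizer $x$ defining $\psi^p(s)$ is unique and is characterized by $J_p(s-x)\in\partial\psi(x)$. The function $\psi^p$ is convex and $C^1$, with $\nabla\psi^p(s)=J_p(s-x)$.

**(b)** $\|J_p(x)-J_p(y)\|\le2^{2-p}\|x-y\|^{p-1}$ for all $x,y$.

Let $v(s)$ and $u(s)$ be these minimizers for $g$ and $h$. Put
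$$\xi(s):=J_p(s-v(s)),\qquad \zeta(s):=J_p(s-u(s)),\qquad m(s):=\max\{\|\xi(s)\|,\|\zeta(s)\|\}.$$
Then $\nabla F=\xi-\zeta$. We call $s$ *$\varepsilon$-critical* if $\|\nabla F(s)\|\le\varepsilon$.

Let $\mathcal P_n$ be the class of pairs $(g,h)$ on $\mathbb R^n$ with $\operatorname{dom}g\subseteq\mathbf B$ and $h$ 1-Lipschitz. On this class, (1.1) has a minimizer and monotone runs are bounded.

**Lemma 3 (Bounded sublevel sets).** If $(g,h)\in\mathcal P_n$ and $s^0\in\mathbf B$, then $F(s^0)-\inf F$ and the radius of $\{F\le F(s^0)\}$ are bounded in terms of $p$ alone.

*Proof.* We have $g^p(s)\ge\min g+\frac1p(\|s\|-1)_+^p$ and $g^p(s^0)\le\min g+2^p/p$. Since $h^p$ is 1-Lipschitz,
$$F(s)-F(s^0)\ge\tfrac1p(\|s\|-1)_+^p-2^p/p-\|s\|-1.\qquad\square$$

## 3 HOME-DC: Curvature and Oscillation

The first estimate uses the quadratic majorant familiar from iteratively reweighted least squares.

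**Lemma 4 (Pointwise descent inequality).** For all $s,d\in\mathbb R^n$,
$$F(s+d)\le F(s)+\langle\nabla F(s),d\rangle+\min\big\{\tfrac12\|\xi(s)\|^{2-q}\|d\|^2,\ 2\|d\|^p\big\},$$
where the first entry is omitted if $\xi(s)=0$.

*Proof.* Put $z=s-v(s)$. Test $g^p(s+d)$ with $v(s)$ and use the convexity of $h^p$. The remainder is at most
$$\tfrac1p\|z+d\|^p-\tfrac1p\|z\|^p-\langle J_p(z),d\rangle .$$
Fact 2(b) bounds this by $2\|d\|^p$. Concavity of $t\mapsto t^{p/2}$ bounds it by $\frac12\|z\|^{p-2}\|d\|^2$, and $\|z\|^{p-2}=\|\xi(s)\|^{2-q}$. $\square$

The second estimate limits the values of a convex function where its gradient is small. The use of outer parallel bodies goes back to Dudley [5].

**Lemma 5 (Oscillation at small slopes).** Let $f$ be convex and $C^1$ on $\mathbb R^n$, and let $\mathcal B$ be a closed ball of radius $R$. For integers $j\ge0$ define
$$w_j(f):=2^j\max\{f(s)-\min\nolimits_{\mathcal B}f:\ s\in\mathcal B,\ \|\nabla f(s)\|\le2^{-j}\},$$
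with $\max\emptyset:=0$. Then
$$w_j(f)\le2R,\qquad \sum_{j\ge0}w_j(f)^{(n+1)/2}\le C_nR^{(n+1)/2}.$$

*Proof.* The first bound is the gradient inequality. For the second, assume $\min_{\mathcal B}f=0$. Let $L(t)=\{x\in\mathcal B:f(x)\le t\}$ and $V(t)=\operatorname{vol}(L(t)+R\mathbf B)$. The function $V$ is nondecreasing and at most $C_nR^n$.

Suppose $w_j>0$. Let $s$ attain the maximum, and put $t_j=f(s)=2^{-j}w_j$ and $e=\nabla f(s)/\|\nabla f(s)\|$. Convexity gives $\langle e,s-x\rangle\ge w_j/2$ for $x\in L(t_j/2)$. Hence the cap of $s+R\mathbf B$ of height $w_j/2$ in direction $e$ lies outside $L(t_j/2)+R\mathbf B$, up to a null set. Therefore
$$V(t_j)-V(t_j/2)\ge c_nR^{(n-1)/2}w_j^{(n+1)/2}.$$

Group the indices according to the integer $i$ with $t_j\in(2^{i-1},2^i]$. Within a group, $2^{i+j-1}<w_j\le2^{i+j}$, so the sum is at most a constant times its largest term. It is thus at most $C_nR^{-(n-1)/2}(V(2^i)-V(2^{i-2}))$. Sum over $i$. $\square$

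## 4 IDEA: Convergence Rates Below Order Two

IDEA iterates $s^{k+1}=s^k+\alpha_kd^k$ using an approximation $\widetilde G_k$ of $\nabla F(s^k)$. Write
$$m_k:=m(s^k),\qquad E_K:=\sum_{k<K}\|\nabla F(s^k)\|^2 .$$

**Assumption 6 (Admissible runs).** There are constants $0<\sigma\le\kappa$, $\rho\in(0,1)$, $0\le\eta<(1-\rho)\sigma/\kappa$ and $c_0>0$ such that, for all $k$:

**(A1)** $\|\widetilde G_k-\nabla F(s^k)\|\le\eta\|\widetilde G_k\|$, $\ \langle\widetilde G_k,d^k\rangle\le-\sigma\|\widetilde G_k\|^2$ and $\|d^k\|\le\kappa\|\widetilde G_k\|$;

**(A2)** $F(s^{k+1})\le F(s^k)+\rho\alpha_k\langle\widetilde G_k,d^k\rangle$;

**(A3)** $\alpha_k\ge c_0\min\{1,m_k^{q-2}\}$;

**(A4)** $s^k$ lies in a fixed closed ball $\mathcal B$ of radius $R$.

Conditions (A1), (A2) and (A4) come from the line-search theorem of [9], taken without memory or slack. Condition (A3) is supplied by the step rule.

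**Lemma 7 (Admissible step sizes).** Under (A1), there is $a_*\in(0,1]$, depending only on $p,\sigma,\kappa,\rho,\eta$, such that (A2) holds whenever $\alpha_k\le a_*m_k^{q-2}$. Consequently, (A2) and (A3) hold for Armijo backtracking from a fixed trial step, and for the explicit rule $\alpha_k=am_k^{q-2}$ with $0<a\le a_*$.

*Proof.* We may assume $\widetilde G_k\ne0$. Put $\theta=(1-\rho)\sigma-\eta\kappa>0$. By (A1), it suffices that the remainder in Lemma 4 be at most $\theta\alpha_k\|\widetilde G_k\|^2$. This holds if
$$\alpha_k\le\frac{2\theta}{\kappa^2}\|\xi(s^k)\|^{q-2}\quad\text{or}\quad\alpha_k\le\Big(\frac{\theta}{2\kappa^p}\Big)^{q-1}\|\widetilde G_k\|^{q-2}.$$
Since $\eta<1$, we have $m_k\le3\max\{\|\xi(s^k)\|,\|\widetilde G_k\|\}$, and the claim follows. $\square$

The *explicit method* is the exact iteration $s^{k+1}=s^k-am_k^{q-2}\nabla F(s^k)$. Here $a\in(0,a_*]$ is fixed, and $a_*$ corresponds to $\sigma=\kappa=1$, $\rho=1/2$, $\eta=0$.

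**Theorem 8 (Rates for admissible runs).** Under Assumptions 1 and 6, for $K\ge2$,
$$E_K\le\begin{cases}C,&3/2<p\le2,\\ \min\{C\log K,\ C_n(\log K)^{(n-1)/(n+1)}\},&p=3/2,\\ CK^{3-2p},&1<p<3/2.\end{cases}$$
The constant $C$ depends only on $p$, the constants of Assumption 6, and $\Delta:=F(s^0)-\inf_kF(s^k)$. The constant $C_n$ also depends on $n$. In particular, an $\varepsilon$-critical iterate occurs within $O(\varepsilon^{-2})$, $O(\varepsilon^{-2}\log(1/\varepsilon))$ and $O(\varepsilon^{-1/(p-1)})$ iterations, respectively.

*Proof.* Conditions (A1)–(A3) give
$$F(s^k)-F(s^{k+1})\ge c\min\{1,m_k^{q-2}\}\|\nabla F(s^k)\|^2.\tag{4.1}$$
Thus the indices with $m_k>1$ contribute at most $\Delta/c$ to $E_K$.

Let $I_j=\{k<K:2^{-j-1}<m_k\le2^{-j}\}$ and $w_j=w_j(g^p)+w_j(h^p)$. Between the first and last index of $I_j$, the value of $F$ drops by at most $2^{-j}w_j$. Since the run is monotone, (4.1) shows that $I_j$ without its last index contributes at most $C2^{j(q-3)}w_j$. The last index contributes at most $4\cdot4^{-j}$, because $\|\nabla F\|\le2m$. Hence, for every $J\ge1$,
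$$E_K\le C+C\sum_{j<J}2^{j(q-3)}w_j+4K\,4^{-J}.$$

By Lemma 5, $w_j\le4R$. For $q<3$, let $J\to\infty$. For $q\ge3$, take $2^J\asymp K^{p-1}$. This gives the dimension-free bounds. For $q=3$, Lemma 5 and Hölder's inequality also give $\sum_{j<J}w_j\le C_nRJ^{(n-1)/(n+1)}$. The last assertion follows from $\min_{k<K}\|\nabla F(s^k)\|^2\le E_K/K$. $\square$

**Remark 9 (Residual test).** The error in (A1) can be certified by subproblem residuals for $p<2$ as well. Let $x$ be the exact proximal point of $\psi$ at $s$, and let $r\in\partial\psi(\tilde x)+J_p(\tilde x-s)$. With $z=s-x$ and $\tilde z=s-\tilde x$, monotonicity gives
$$\langle J_p(\tilde z)-J_p(z),\tilde z-z\rangle\le\|r\|\,\|\tilde z-z\|.$$
By [9, Lemma 2], the left side is at least $c_p\|J_p(\tilde z)-J_p(z)\|\,\|\tilde z-z\|$ for some $c_p>0$. The gradient error is therefore at most $\|r\|/c_p$.

## 5 Sharpness in Fixed Dimension

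At $p=3/2$, we let the iterates spiral inward while both component gradients decay. The mechanism is related to the planar convex function without the Kurdyka–Łojasiewicz property in [2]. The components are recovered by convex interpolation, in the spirit of [13].

**Lemma 10 (Runs along a prescribed curve).** There is an absolute constant $\lambda>0$ with the following property. Let $p=3/2$, let $I=[t_0,t_+]$ or $[t_0,\infty)$, and let $\Gamma:I\to\mathbb R^n$ have a locally Lipschitz derivative. Put $r=\|\Gamma\|$ and $\omega=\|\Gamma'\|$. Suppose that, on $I$,
$$\tfrac12\le r\le\tfrac34,\qquad\omega\le\lambda,\qquad\|\Gamma''\|\le\lambda\omega\ \text{ a.e.},\qquad e^{-t}\le-r'\le\lambda\omega^2,\tag{5.1}$$
$$\|\Gamma(t+\tau)-\Gamma(t)\|^2+r(t)-r(t+\tau)\ge20\,\omega(t)^2\quad\text{for }\tau\ge5.\tag{5.2}$$
Then, for some $(g,h)\in\mathcal P_n$, the explicit method started at $\Gamma(t_0)$ satisfies $E_K\ge\frac12\int_{t_0}^t\omega^2$ whenever $t,t+1\in I$ and $K\ge2te^{2t}/a$.

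*Proof.* All implied constants are absolute, and $\lambda$ is sufficiently small.

*Step 1: a convexity inequality.* Put $X=e^{-t}(\Gamma-\Gamma')$ and $W=e^{-t}\omega^2$. Define $\Phi$ by $\Phi'=\langle X,\Gamma'\rangle$, with $\Phi(t_+)=W(t_+)$ or $\Phi(\infty)=0$. By (5.1), both $\Phi'$ and $W'$ equal $-(1+O(\lambda))W$. Thus $\Phi=(1+O(\lambda))W$.

For $t,t+\tau\in I$, put $y=\Gamma(t+\tau)-\Gamma(t)$ and $t_*=\min\{t,t+\tau\}$. We claim that
$$D:=\Phi(t+\tau)-\Phi(t)-\langle X(t),y\rangle\ge c\big(e^{-t}\|y\|^2+W(t_*)\min\{1,\tau^2\}\big).\tag{5.3}$$
Write $\omega=\omega(t)$. Expanding $r(t+\tau)^2$ gives
$$e^tD=e^t(\Phi(t+\tau)-\Phi(t))+\tfrac12\|y\|^2+\langle\Gamma'(t),y\rangle+\tfrac12\big(r(t)^2-r(t+\tau)^2\big).\tag{5.4}$$
For $|\tau|\le5$ we have $y=\tau\Gamma'(t)+O(\lambda\omega|\tau|)$. For all $\tau$, the two middle terms of (5.4) sum to at least $\frac14\|y\|^2-\omega^2$. There are four cases.

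- Let $|\tau|\le1$. Then $D=\int_t^{t+\tau}\!\int_t^{\theta}\langle X'(\theta'),\Gamma'(\theta)\rangle\,d\theta'd\theta$. Since $X'=e^{-t}(2\Gamma'-\Gamma-\Gamma'')$, the integrand equals $e^{-\theta'}\omega^2(2+\theta-\theta'+O(\lambda))$. Thus $D\ge cW(t)\tau^2$.
- Let $1\le|\tau|\le5$. By (5.4), $e^tD=\omega^2(e^{-\tau}-1+\tau+\tau^2/2+O(\lambda))\ge\omega^2/3$.
- Let $\tau\ge5$, and let $S$ be the left side of (5.2). Then $e^tD\ge S/4-\frac52\omega^2\ge S/8$.
- Let $\tau\le-5$. Then $W(t)\le e^{-4}W(t_*)$ and $e^{-t}(r(t_*)-r(t))\le\lambda\int_{t_*}^tW=O(\lambda)W(t_*)$. Hence $D\ge\frac12W(t_*)+\frac14e^{-t}\|y\|^2$.

This proves (5.3).

*Step 2: the iterates.* As long as $t_k+1\in I$, put $s^k=\Gamma(t_k)$ and $t_{k+1}=t_k+\tau_k$, where
$$\tau_k=ae^{-2t_k}\max\{\|s^k\|,\|s^k-b_k\|\},\qquad b_k:=\frac{\Gamma(t_k+\tau_k)-\Gamma(t_k)}{\tau_k}.$$
The maximum lies in $[\frac12,1]$, so a solution $\tau_k$ exists by the intermediate value theorem. Define
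$$\xi_k=e^{-t_k}(s^k-b_k),\qquad\zeta_k=e^{-t_k}s^k.$$
Then $s^{k+1}=s^k-a\max\{\|\xi_k\|,\|\zeta_k\|\}(\xi_k-\zeta_k)$.

Fix $l\ne k$, and apply (5.3) with $t=t_k$ and $\tau=t_l-t_k$. We have $\tau_k\le2\min\{1,|\tau|\}$ and $\|\xi_k-X(t_k)\|\le\lambda e^{-t_k}\omega(t_k)\tau_k$. Replacing $X(t_k)$ by $\xi_k$ therefore changes $D$ by at most
$$\lambda\big(e^{-t_k}\|y\|^2+W(t_k)\tau_k^2\big).$$
Since $\|X\|,\|X'\|\le e^{-t}$, and $e^{-t}\le\lambda\omega^2$ by (5.1), we also have
$$\max\{\|\xi_k\|,\|\xi_l\|\}\|\xi_k-\xi_l\|^2\le Ce^{-3t_*}\min\{1,\tau^2\}\le C\lambda W(t_*)\min\{1,\tau^2\}.$$
The right side of (5.3) absorbs both quantities, so
$$\Phi(t_l)-\Phi(t_k)-\langle\xi_k,s^l-s^k\rangle\ge\max\{\|\xi_k\|,\|\xi_l\|\}\|\xi_k-\xi_l\|^2.\tag{5.5}$$

*Step 3: the components.* Set
$$g(x)=\iota_{\mathbf B}(x)+\sup_k\big\{\Phi(t_k)+\langle\xi_k,x-s^k\rangle+\tfrac13\|\xi_k\|^3\big\}.$$
At $v_l=s^l-J_3(\xi_l)\in\mathbf B$, the $l$th affine function minus the $k$th equals the left side of (5.5) minus
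$$\tfrac13\|\xi_k\|^3-\tfrac13\|\xi_l\|^3-\langle J_3(\xi_l),\xi_k-\xi_l\rangle.$$
The Hessian of $\frac13\|\xi\|^3$ has norm $2\|\xi\|$, so (5.5) makes this difference nonnegative. Thus $\xi_l\in\partial g(v_l)$, and $\xi(s^l)=\xi_l$ by Fact 2.

By (5.1), both $r-e^{-2t}r^2$ and $e^{-t}r$ are positive and strictly decreasing. Choose a nondecreasing $\chi:[0,\infty)\to[0,1]$ that maps the first to the second, and set $h(x)=\int_0^{\|x\|}\chi$. Then $h$ is convex and 1-Lipschitz, and $\zeta_k\in\partial h(s^k-J_3(\zeta_k))$. Hence $\zeta(s^k)=\zeta_k$.

The points $s^k$ are therefore the iterates of the explicit method, and
$$\|\nabla F(s^k)\|^2=e^{-2t_k}\|b_k\|^2\ge\tau_k\|b_k\|^2\ge\tfrac12\int_{t_k}^{t_{k+1}}\omega^2.$$
Finally, $\tau_k\ge ae^{-2t}/2$ while $t_k<t$, which gives the stated range of $K$. $\square$

**Theorem 11 (Sharpness for the explicit method).** The following hold for the explicit method with suitable starting points in $\mathbf B$.

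**(a)** Let $p=3/2$ and $n\ge2$. For every large $K$, some instance in $\mathcal P_n$ has $E_K\ge c(\log K)^{(n-1)/(n+1)}$, where $c=c(n,a)>0$.

**(b)** For $p=3/2$, some instance in $\mathcal P_2$ has $E_\infty=\infty$.

**(c)** Let $p<3/2$. For every $K$, some instance in $\mathcal P_1$ has $E_K=K^{3-2p}$. Some instance in $\mathcal P_1$ has $E_\infty=\infty$.

*Proof.* **(a)** For every integer $L\ge1$, the unit sphere contains a closed unit-speed curve $\Sigma$ of length $\ell\asymp L^{n-2}$ such that
$$\|\Sigma''\|\le C_nL\ \text{ a.e.},\qquad\|\Sigma(x)-\Sigma(x')\|\ge c_n\min\{\operatorname{dist}(x-x',\ell\mathbb Z),1/L\}.$$
For $n=2$, take the circle. For $n\ge3$, take a Hamiltonian cycle of the grid $\{1,\dots,2L\}^{n-1}$ and round its corners by arcs of radius $1/4$. Then scale by $1/(2L)$, apply inverse stereographic projection, and parametrize by arclength.

Fix a small $\lambda_0=\lambda_0(n)$, and let $L$ be large. Set $\omega_0=\lambda_0/L$, $\nu=100\omega_0^3/\ell$, $t_0=\log(1/\nu)$, and
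$$\Gamma(t)=\big(\tfrac34-\nu(t-t_0)\big)\Sigma(\omega_0t),\qquad t_0\le t\le t_+:=t_0+\frac1{4\nu}.$$
Then $\omega_0/2\le\omega\le\omega_0$ and $\|\Gamma''\|\le C_n\lambda_0\omega_0$, and (5.1) holds. We check (5.2) in three ranges.

- If $\omega_0\tau\ge\ell/2$, the radius drops by at least $50\omega_0^2$.
- If $\omega_0\tau<\ell/2$ and $\tau\ge\lambda_0^{-1/2}$, the chord has length at least $\frac12c_n\lambda_0^{-1/2}\omega_0$.
- If $5\le\tau\le\lambda_0^{-1/2}$, the chord has length at least $5\omega(t)(1-C_n\lambda_0^{1/2})$.

Now $t_+\asymp L^{n+1}$ and $\int_{t_0}^{t_+-1}\omega^2\asymp L^{n-1}$. Apply Lemma 10 with $L^{n+1}$ comparable to a small multiple of $\log K$.

**(b)** For large $t_0$ and $t\ge t_0$, take
$$\Gamma(t)=\big(\tfrac12+t^{-1/4}\big)\big(\cos2\sqrt t,\ \sin2\sqrt t\big).$$
Here $\omega\sim\frac12t^{-1/2}$, $\|\Gamma''\|=O(1/t)$ and $-r'=\frac14t^{-5/4}$, so (5.1) holds. Let $\tau\ge5$. If the angle advances by at most $\pi$, the chord has length at least $(5-o(1))\omega$. Otherwise the radius drops by at least $ct^{-3/4}\gg\omega^2$. Thus (5.2) holds, and $\int^\infty\omega^2=\infty$.

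**(c)** Let $h=0$. For $g(x)=K^{1-p}x+\iota_{[-1,1]}(x)$ and $s^0=0$, we get $s^k=-ak/K$ and $\nabla F(s^k)=K^{1-p}$ for $k<K$.

Next take $g(x)=|x|^{1+\nu}/(1+\nu)+\iota_{[-1,1]}(x)$ with $\nu=1/(q-3)$, and $s^0=1$. With $v^k=v(s^k)$, we have $0<v^k<s^k$, $\xi(s^k)=(v^k)^\nu$ and $s^{k+1}=s^k-a(s^k-v^k)$. Thus $s^k\downarrow0$, and
$$|\nabla F(s^k)|^2=\frac{s^k-s^{k+1}}{av^k}\ge1-\frac{s^{k+1}}{s^k}.$$
These terms have infinite sum, because the product of the positive ratios $s^{k+1}/s^k$ tends to zero. $\square$

**Corollary 12 (Threshold for square summability).** Let $1<p\le2$. For $n\ge2$, all admissible runs in $\mathbb R^n$ have square-summable gradients if and only if $p>3/2$. For $n=1$, the condition is $p\ge3/2$.

*Proof.* Combine Theorems 8 and 11 with Lemmas 3 and 7. To add coordinates to an example, let $g=+\infty$ off the original subspace and let $h$ ignore them. $\square$

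## 6 Lower Bounds for Proximal Oracles

In one oracle call, an algorithm chooses a center, an order $p'>1$ and a parameter $\gamma'>0$. It receives the corresponding exact proximal points and envelope values of both $g$ and $h$.

Let $\mathcal N_p(\varepsilon)$ be the least $N$ such that, for every $n$, some randomized algorithm making at most $N$ calls returns an $\varepsilon$-critical point of $F$ with probability at least $1/2$ on each instance in $\mathcal P_n$.

**Theorem 13 (Oracle complexity on the unit ball).** As $\varepsilon\to0$, with constants depending only on $p$:

**(a)** $\mathcal N_p(\varepsilon)\asymp\varepsilon^{-2}$ for $3/2<p\le2$;

**(b)** $\mathcal N_{3/2}(\varepsilon)\asymp\varepsilon^{-2}\log(1/\varepsilon)$;

**(c)** $c\,\varepsilon^{-1/(p-1)}(\log(1/\varepsilon))^{-5(q-3)/2}\le\mathcal N_p(\varepsilon)\le C\varepsilon^{-1/(p-1)}$ for $1<p<3/2$.

As in [3, 15], we build a chain that reveals one coordinate per call and rotate it randomly. Part (b) needs logarithmically many chains with different slopes, each of which uses a fixed fraction of the radius. They fit into one ball because a single coordinate, the gate of each chain, makes all earlier chains inactive.

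### 6.1 The Hard Instance

Let $b\in(0,1)$ be a small absolute constant, and put $c_*=b/((q-1)31^{q-2})$. Choose powers of two $T$ and $\mu_1$. For $1\le j\le J$ set
$$\mu_j=4^{j-1}\mu_1,\qquad d_j=\log_2(T/\mu_j^2),\qquad\delta_j=b\mu_j/T.$$
We require
$$\mu_J^2\le T,\qquad(d_1+2)^5\le\mu_1^2,\qquad30\varepsilon\mu_J\le1,\qquad T\le c_*\varepsilon^{1-q}\mu_j^{3-q}\ \text{ for all }j.\tag{6.1}$$
These conditions imply $\mu_j\ge4^j$, $J\le\mu_1^2$ and $J\delta_J\le b$.

**The tree.** Stage $j$ consists of the nodes $(j,i)$ with $0\le i<T$. The *gate* $(j,0)$ is a child of the root. For $i\ge1$, the *level* of $(j,i)$ is the largest $l\le d_j$ such that $2^l$ divides $i$, and its parent is $(j,i-2^l)$. This is a truncated binary indexed tree [6]. The nodes of level $d_j$ form a path, called the *spine*.

Number the root $0$ and the other nodes $1,\dots,N:=JT$ lexicographically. Every subtree is then an interval. Let $P(k)$ be the path from the root to $k$, without the root. Let $\delta(k)=\delta_j$ for $k$ in stage $j$, counting the root in stage 1.

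**Weights and caps.** Define $S_0=0$ and
$$a_l=(l+2)^2,\qquad z_l=\frac{S_l+a_l+10}{a_l-1},\qquad S_{l+1}=S_l+a_l(z_l+4).$$
Since $S_{l+1}=(2+\frac1{a_l-1})S_l+O(a_l)$, we have $S_l=O(2^l)$ and $z_l=O(2^l/a_l)$. A node $i$ of stage $j$ receives a weight $A_i$ and a cap $Z_i$:

| Node | $A_i$ | $Z_i$ |
|---|---|---|
| level $l<d_j$ | $a_l$ | $\delta_jz_l$ |
| spine | $2$ | $\delta_j(S_{d_j}+12)$ |
| gate | $\mu_j$ | $C_2b$ |

Let $e_1,\dots,e_N$ be orthonormal in $\mathbb R^n$, and write $x_i=\langle e_i,x\rangle$. For $0\le k\le N$ define the *piece*
$$\ell_k(x)=\sum_{i\in P(k)}\big(A_ix_i-4\delta(i)\big)+\big(x_{k+1}+3\delta(k)\big)_+,$$
omitting the last term if $k=N$. A piece of stage $j$ is $3\mu_j$-Lipschitz, because $\sum_{i\in P(k)}A_i^2\le6\mu_j^2$.

If $x_i\le Z_i$ for all $i$, the terms of such a piece that involve no gate sum to at most $C_1\delta_j\mu_j^22^{d_j}=C_1b\mu_j$, with $C_1$ absolute. We take $C_2=C_1+20$ and set
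$$g=\iota_Q,\qquad Q=\{x\in\mathbf B:-\delta_1\le x_i\le Z_i\ \text{ for }1\le i\le N\},$$
$$h(x)=5\varepsilon\max\Big\{\max_k\ell_k(x),\ 3\mu_J(2\|x\|-5)\Big\}.$$
The function $h$ is $30\varepsilon\mu_J$-Lipschitz, so $(g,h)\in\mathcal P_n$. Its radial term is inactive for $\|x\|\le2$ and dominates every piece for $\|x\|\ge6$.

### 6.2 Critical Points and Hidden Coordinates

We first show that approximate critical points occur only at the end of the chain.

**Lemma 14 (Location of critical points).** If $s$ is $\varepsilon$-critical, then $v(s)_N=Z_N$.

*Proof.* Write $u,v,\xi,\zeta$ for the quantities at $s$. Since $u-v=J_q(\xi)-J_q(\zeta)$, we have $\|u-v\|\le(q-1)(\|\zeta\|+\varepsilon)^{q-2}\varepsilon$. By (6.1),
$$\|\zeta\|\le30\varepsilon\mu_j\quad\Longrightarrow\quad\|u-v\|\le\delta_j.\tag{6.2}$$
In particular, $\|u-v\|\le\delta_J$ and $\|u\|\le2$. Thus $\zeta/(5\varepsilon)$ is a convex combination, with weights $\theta_k$, of subgradients of the pieces active at $u$. With $\Theta_i=\sum_{k:\,i\in P(k)}\theta_k$, this gives
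$$\zeta_i\ge5\varepsilon A_i\Theta_i\ge0.\tag{6.3}$$

*Step 1: the stages in use occupy little of the ball.* Let $j_0$ be the first stage with an active piece. Then $\max_k\ell_k(u)\le Cb\mu_{j_0}$. Moreover, $\zeta$ is supported on the set $Y$ of coordinates in stages $j\ge j_0$.

Fix $j\ge j_0$, and let $P$ consist of its gate and spine. Evaluate the piece with path $P$, and use $\|u-v\|\le\delta_J$ and $v_i\ge-\delta_j$. We obtain
$$\sum_{i\in P}A_i|v_i|\le Cb\mu_{j_0}+3\mu_j\delta_J+10\delta_j\mu_j^2.$$
On $P$ we have $|v_i|\le CbA_i/\mu_j$. Hence
$$\sum_{i\in P}v_i^2\le Cb\big(b4^{j_0-j}+\delta_J+b2^{-d_j}\big).$$
The other coordinates of this stage contribute at most
$$\mu_j^2\sum_{l<d_j}2^{d_j-l}\delta_j^2z_l^2\le Cb^2(d_j+1)^{-4}.$$
The $d_j$ are distinct and $J\delta_J\le b$. Summing over $j$ shows that the projection $v_Y$ of $v$ onto these coordinates satisfies $\|v_Y\|\le Cb$, with $C$ absolute. We fix $b$ so that $\|v_Y\|\le1/2$.

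*Step 2: $\zeta$ is small away from the caps.* Call $i$ *saturated* if $v_i=Z_i$. Since $\xi$ is normal to $Q$ at $v$, we have $\xi=\lambda v+\sum_i\pi_ie_i$. Here $\lambda\ge0$, and $\lambda=0$ unless $\|v\|=1$. Also $\pi_iv_i\ge0$, and $\pi_i\le0$ for unsaturated $i$.

For $y=v-v_Y$ we get $\lambda\|y\|^2\le\langle\xi-\zeta,y\rangle\le\varepsilon\|y\|$. If $\lambda>0$, then $\|y\|\ge\|v_Y\|$. So in all cases $\lambda\|v_Y\|\le\varepsilon$. For unsaturated $i\in Y$ we have $0\le\zeta_i\le|\zeta_i-\xi_i|+\lambda|v_i|$. Therefore
$$\sum_{i\text{ unsaturated}}\zeta_i^2\le4\varepsilon^2.\tag{6.4}$$

*Step 3: the current node.* Start at the root and repeatedly move to the last saturated child, until there is none. Let $k$ be the node reached and $j$ its stage. All later gates are unsaturated. By (6.3) and (6.4), the pieces of later stages contribute at most $6\varepsilon\sqrt J$ to $\|\zeta\|$. The other pieces contribute at most $15\varepsilon\mu_j$. Hence (6.2) gives $\|u-v\|\le\delta_j$.

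*Step 4: no piece $k'<k$ is active.* Let $i$ be the first node of $P(k)$ outside $P(k')$. Then $\operatorname{parent}(i)\le k'<i$. All nodes of $P(k)$ are saturated, so every term of $\ell_k(u)$ is nonnegative.

If $i$ is a gate, then
$$\ell_k(u)\ge b\mu_j(C_2-2)>b\mu_j\big(C_2/2+C_1/4+4\big)\ge\ell_{k'}(u).$$

Otherwise let $l$ be the level of $i$, and put $z=Z_i/\delta_j$. Since $(A_i-1)z=S_l+A_i+10$, the term of $i$ in $\ell_k(u)$ is at least
$$\delta_j\big(A_i(z-1)-4\big)=\delta_j(S_l+z+6).$$
The nodes of $P(k')\setminus P(k)$ have distinct levels below $l$. The node $k'+1$ either equals $i$ or has yet another level below $l$. So the terms of $\ell_{k'}(u)$ not shared with $\ell_k(u)$ sum to at most $\delta_j(S_l+z+4)$. Again $\ell_{k'}(u)<\ell_k(u)$.

*Step 5: $k=N$.* Suppose $k<N$. Let $H$ be the set of nodes $i>k$ whose parent lies in $P(k)\cup\{0\}$. These nodes are unsaturated, and every path $P(k')$ with $k'>k$ meets $H$. In particular, $k+1\in H$. Apart from gates, $H$ contains at most one node of each level of stage $j$. Thus $\sum_{i\in H}A_i^{-2}\le1$.

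Since $u_{k+1}+3\delta_j>0$, we have $\zeta_{k+1}\ge5\varepsilon\theta_k$. Step 4, (6.3), (6.4) and the Cauchy–Schwarz inequality now give
$$1\le\theta_k+\sum_{i\in H}\Theta_i\le\tfrac25+\tfrac25,$$
a contradiction. Hence $k=N$, and $N$ is saturated. $\square$

For $0\le t<N$, define $g_t$ by keeping the ball and only the first $t$ pairs of coordinate constraints. Define $h_t$ by keeping the radial term and only $\ell_0,\dots,\ell_t$. Both depend only on $e_1,\dots,e_{t+1}$. Let $\Pi_t$ be the projection onto $\{e_1,\dots,e_t\}^\perp$.

**Lemma 15 (One coordinate per call).** There is $\vartheta>0$, independent of $n$, with the following property. If
$$|s_i|\le\vartheta\|\Pi_ts\|\quad\text{for all }t<i\le N,\tag{6.5}$$
then every call centered at $s$ has the same answer for $(g,h)$ and $(g_t,h_t)$, and $s$ is not $\varepsilon$-critical.

*Proof.* Since $g\ge g_t$ and $h\ge h_t$, it suffices to check equality at the proximal points of the truncated functions. Take $\vartheta<\min\{1/2,\delta_1\}$.

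The proximal point $x$ of $g_t$ satisfies $\Pi_tx=\Pi_ts/(1+\lambda)$ for some $\lambda\ge0$. Thus $|x_i|\le\vartheta$ for $i>t$. Hence $x\in Q$ and $x=v(s)$. Since $x_N<Z_N$, Lemma 14 shows that $s$ is not $\varepsilon$-critical.

The proximal point of $h_t$ has the form $x=(s-w)/(1+\lambda)$, where $\lambda\ge0$ and $w$ is a nonnegative combination of $e_1,\dots,e_{t+1}$. By (6.5), $\|\Pi_{t+1}s\|\ge\frac12\|\Pi_ts\|$. So $x_i\le2\vartheta\|x\|$ for $i>t$.

If $\|x\|\ge6$, the radial term dominates. Otherwise, for $k>t$, let $k'$ be the last node of $P(k)\cup\{0\}$ that is at most $t$. For small $\vartheta$,
$$\ell_k(x)-\ell_{k'}(x)\le12\vartheta\Big(1+\sum_iA_i\Big)-\delta(k)<0.$$
In both cases $h(x)=h_t(x)$. $\square$

*Proof of Theorem 13.* The explicit method uses one call per iteration, so Lemma 3 and Theorem 8 give the upper bounds.

For the lower bounds, draw the frame $(e_i)$ uniformly at random and fix the algorithm's random seed. Suppose it makes at most $N-1$ calls, and count its output as one more center. Answer call $t+1$ using $(g_t,h_t)$. In this simulation, center $t+1$ depends only on $e_1,\dots,e_t$.

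Given these vectors, each later $e_i$ is uniform on the unit sphere of their orthogonal complement. By Chebyshev's inequality, (6.5) fails for some center with probability at most $N^2/(\vartheta^2(n-N))$, which is below $1/10$ for large $n$. If it never fails, Lemma 15 shows that the simulation is the true run and that the output is not $\varepsilon$-critical. Averaging over the seed and then fixing a frame gives $\mathcal N_p(\varepsilon)\ge JT$.

It remains to choose parameters satisfying (6.1) for small $\varepsilon$.

**(a)** Take $J=1$, $T=\mu_1^2$ and $\mu_1\asymp1/\varepsilon$ with a small constant.

**(b)** Take $T\in(\frac12c_*\varepsilon^{-2},c_*\varepsilon^{-2}]$, and let the $\mu_j$ be all powers of four in $[T^{1/8},T^{1/4}]$. Then $J\asymp\log(1/\varepsilon)$.

**(c)** Take $J=1$ and $\mu_1\asymp(\log(1/\varepsilon))^{5/2}$ with a large constant. Let $T$ be the largest power of two not exceeding $c_*\varepsilon^{1-q}\mu_1^{3-q}$. $\square$

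**Remark 16 (Arbitrary line searches).** Let $t<N$ and $s\in\operatorname{span}\{e_1,\dots,e_t\}$. Then (6.5) holds, and the proof of Lemma 15 gives $\nabla F(s)\in\operatorname{span}\{e_1,\dots,e_{t+1}\}$. The lower bounds therefore also count the *iterations* of any method that starts at $0$ and moves in the span of its exact gradients, even if its line searches are free. This includes steepest descent and L-BFGS with scalar initial matrices.

## 7 Conclusion

For bounded monotone runs, the $\varepsilon^{-2}$ rate of IDEA extends from $p\ge2$ to every $p>3/2$. In high dimension, no method based on proximal oracles extends it further. At $p=3/2$, the loss on the unit ball is exactly one logarithm, and in fixed dimension the worst-case sum of squared gradients over admissible runs grows like $(\log K)^{(n-1)/(n+1)}$.

Three questions remain open here. A logarithmic gap is left in Theorem 13(c). The examples of Section 5 use the explicit step rule, and we have not shown that backtracking attains the same growth in fixed dimension. Finally, Theorem 8 does not cover the nonmonotone line search of [9].

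## References

1. Abbaszadehpeivasti, H., de Klerk, E., Zamani, M.: On the rate of convergence of the difference-of-convex algorithm (DCA). J. Optim. Theory Appl. 202 (2024)
2. Bolte, J., Daniilidis, A., Ley, O., Mazet, L.: Characterizations of Łojasiewicz inequalities: subgradient flows, talweg, convexity. Trans. Amer. Math. Soc. 362 (2010)
3. Carmon, Y., Duchi, J.C., Hinder, O., Sidford, A.: Lower bounds for finding stationary points I. Math. Program. 184 (2020)
4. Cartis, C., Gould, N.I.M., Toint, Ph.L.: Worst-case evaluation complexity of regularization methods for smooth unconstrained optimization using Hölder continuous gradients. Optim. Methods Softw. 32 (2017)
5. Dudley, R.M.: Metric entropy of some classes of sets with differentiable boundaries. J. Approx. Theory 10 (1974)
6. Fenwick, P.M.: A new data structure for cumulative frequency tables. Softw. Pract. Exp. 24 (1994)
7. Gratton, S., Toint, Ph.L.: Iteration complexity of the Difference-of-Convex Algorithm for unconstrained optimization: a simple proof. arXiv:2601.15970 (2026)
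8. Hiriart-Urruty, J.-B.: How to regularize a difference of convex functions. J. Math. Anal. Appl. 162 (1991)
9. Kabgani, A., Zamani, M., Ahookhosh, M.: Difference-of-convex optimization via inexact smoothing descent methods: difference of high-order Moreau envelopes. arXiv:2606.30991 (2026)
10. Kornowski, G.: The complexity of finding stationary points in nonsmooth nonconvex optimization. arXiv:2609.17780 (2026)
11. Nesterov, Y.: Inexact accelerated high-order proximal-point methods. Math. Program. 197 (2023)
12. Sun, K., Sun, X.A.: Algorithms for difference-of-convex programs based on difference-of-Moreau-envelopes smoothing. INFORMS J. Optim. 5 (2023)
13. Taylor, A.B., Hendrickx, J.M., Glineur, F.: Smooth strongly convex interpolation and exact worst-case performance of first-order methods. Math. Program. 161 (2017)
14. Themelis, A., Hermans, B., Patrinos, P.: A new envelope function for nonsmooth DC optimization. IEEE Conference on Decision and Control (2020)
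15. Woodworth, B., Srebro, N.: Tight complexity bounds for optimizing composite objectives. Advances in Neural Information Processing Systems 29 (2016)
16. Yashtini, M.: On the global convergence rate of the gradient descent method for functions with Hölder continuous gradients. Optim. Lett. 10 (2016)
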